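# LOW-DEGREE 2-SPANNERS FROM GREEDY MATCHINGS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be an undirected unweighted graph with $n$ vertices and maximum degree $\Delta$, and let $\Delta^*$ be the least maximum degree of a 2-spanner of $G$. Kortsarz and Peleg proved that a 2-spanner of maximum degree $O(\Delta^{1/4}\sqrt{\log n})\cdot\Delta^*$ can be found in deterministic polynomial time. We give a short elementary proof of their theorem. The algorithm adds greedy matchings to the spanner until every edge is spanned, and its output has maximum degree $O(\sqrt{\Delta\Delta^*\log n})$. Neither the algorithm nor its analysis uses linear programming or probability. The same method recovers their bound $2\sqrt{|E|}+O(\Delta^*\log n)$ for sparse graphs.

**Key words.** graph spanners, approximation, greedy algorithms, matchings

**AMS subject classifications.** 05C12, 05C85, 68R10, 68W25

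## 1. Introduction

Let $G=(V,E)$ be a connected simple unweighted graph with $n\ge2$ vertices and maximum degree $\Delta$. A spanning subgraph $H$ is a *$k$-spanner* of $G$ if
$$\operatorname{dist}(u,v,H)\le k\cdot\operatorname{dist}(u,v,G)\qquad\text{for all }u,v\in V.$$
Spanners originate in [PS89, PU89]. When a spanner serves as a communication network, its degrees measure the load on individual nodes. This motivates the problem LD-2SP of finding a 2-spanner whose maximum degree is as small as possible. We write $\Delta^*$ for the optimum.

The main theorem of Kortsarz and Peleg [KP98, Theorem 6.8 and Corollary 7.1] is that LD-2SP can be approximated within $O(\Delta^{1/4}\sqrt{\log n})$ in deterministic polynomial time. They span the edges lying on many triangles by random sampling, and the other edges by rounding a linear program. They bound the degrees with the Chernoff bound and then remove the randomness with pessimistic estimators.

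Chlamtáč and Dinitz [CD16] obtained the ratio $\tilde O(\Delta^{(1-1/k)^2})$ for $k$-spanners, for every constant $k$, where $\tilde O$ hides factors polylogarithmic in $n$. They keep each edge independently with probability about $x_e^{1/k}$, where $x$ is an optimal fractional solution. The case $k=2$ is the simplest earlier proof of an $\tilde O(\Delta^{1/4})$ ratio that we know. It avoids the division of the edges into two classes. It still requires solving a linear program, a randomized rounding and a concentration bound, and a deterministic algorithm requires derandomization as well. The better ratio $\tilde O(\Delta^{3-2\sqrt2+\epsilon})$, for any fixed $\epsilon>0$, was obtained by Chlamtáč, Dinitz, and Krauthgamer [CDK12] through a much longer argument based on the Sherali–Adams hierarchy.

This paper proves the theorem of [KP98], including its logarithmic factor and its determinism, with none of these tools. We give a greedy algorithm, with no parameters to set or guess, whose output has maximum degree $O(\sqrt{\Delta\Delta^*\log n})$. Since $\Delta^*\ge\sqrt\Delta$, this gives the required ratio. The contribution is the proof. We do not improve on the ratio of [CDK12], and we do not revisit the hardness result of [KP98].

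Greedy selection works for the sparsest 2-spanner [KP94], but it is remarked in [KP98] that it appears unsuitable for LD-2SP. One obstacle is that the first edge of a path of length two may span nothing new. Our remedy is to give credit for such half-built paths. One kind of greedy step creates them, and another completes them. Both are analyzed by the same counting lemma.

The ingredients are classical. The lower bound on $\Delta^*$ is from [KP98], as is the observation that an edge which can be spanned in many ways is cheap to handle. The counting lemma combines the analyses of greedy set cover [Joh74, Lov75] and greedy matching (see [Avi83]). Weights that are powers of two appear in [ES73, Joh74], and exponential weights were used to bypass the linear program in packing and covering problems by Young [You95]. Building a low-degree subgraph in rounds of low-degree pieces goes back at least to work on spanning trees [FR90]. We have not seen these ideas combined in this way for spanners. No outside result is used in the proofs.

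## 2. Preliminaries

We identify a spanning subgraph with its edge set $F\subseteq E$ and denote its maximum degree by $\Delta(F)$. Fix an optimal 2-spanner $H^*$, so that $\Delta(H^*)=\Delta^*$. It appears only in the analysis.

A *route* for an edge $e=(u,v)$ is a path of length one or two from $u$ to $v$ in $G$. A subgraph is a 2-spanner exactly when it contains a route for every edge [PS89]. Necessity is immediate, and for sufficiency one replaces each edge of a shortest path by a route.

Let $S(e)$ be the set of edges lying on routes for $e$. Distinct routes for $e$ are edge-disjoint. Also, every edge of $S(e)$ touches $u$ or $v$, so

$$\text{a matching contains at most two edges of } S(e). \tag{1}$$

The algorithm maintains a growing set $H\subseteq E$. An edge $e$ is *open* if $H$ contains no route for it, and *closed* otherwise. For an open edge $e$, define
$$t(e)=|S(e)\cap H|,\qquad C(e)=\{f\in S(e)\mid H\cup\{f\}\text{ contains a route for }e\}.$$
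Thus $t(e)$ counts the half-built routes for $e$, and $C(e)$ consists of the edges whose addition would close $e$. These notions always refer to the current $H$.

## 3. Basic properties

**LEMMA 3.1** ([KP98]). $\Delta^*\ge\sqrt\Delta$.

*Proof.* At most $\Delta^*+\Delta^*(\Delta^*-1)=(\Delta^*)^2$ other vertices lie within distance two of a vertex $v$ in $H^*$. They include all neighbors of $v$ in $G$. □

**FACT 3.2.** *For every open edge $e$,*

(a) *$H^*$ contains an edge of $S(e)\setminus H$, and*

(b) *$|C(e)|\ge t(e)$.*

*Proof.* (a) $H^*$ contains a route for $e$, and this route is not contained in $H$.

(b) Since $e$ is open, each edge of $S(e)\cap H$ lies on a two-edge route whose other edge is missing from $H$. These missing edges belong to $C(e)$, and they are distinct because the routes are edge-disjoint. □

Our only subroutine is the following.

**Procedure Match.** *Input:* A set $R\subseteq E$ and, for each $e\in R$, a target set $X_e\subseteq S(e)$ and a weight $w_e\ge0$.

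1. Give each edge $f\in E$ the value $c(f)=\sum_{e\in R:\,f\in X_e}w_e$.
2. Scan $E$ in order of nonincreasing value, keeping each edge that shares no endpoint with an edge already kept.
3. Return the matching $M$ of kept edges.

We say that $e\in R$ is *hit* if $M\cap X_e\ne\emptyset$.

**LEMMA 3.3.** *Suppose that some nonempty $K\subseteq E$ contains at least $s$ edges of $X_e$ for every $e\in R$. Then*
$$\sum_{e\text{ hit}}w_e\ \ge\ \frac{s}{4\Delta(K)}\sum_{e\in R}w_e .$$

*Proof.* Every edge of $K$ shares an endpoint with an edge of $M$ of at least the same value, possibly itself. An edge of $M$ shares an endpoint with at most $2\Delta(K)$ edges of $K$. Hence
$$s\sum_{e\in R}w_e\ \le\ \sum_{f\in K}c(f)\ \le\ 2\Delta(K)\sum_{f\in M}c(f)\ \le\ 4\Delta(K)\sum_{e\text{ hit}}w_e .$$
The last inequality holds by (1), since $\sum_{f\in M}c(f)=\sum_{e\in R}w_e\,|M\cap X_e|$. □

Note that the procedure does not need to know $K$.

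## 4. The approximation algorithm for LD-2SP

We first describe the idea. Each round adds two matchings. The first creates half-built routes, favoring the open edges that have few of them. Comparing it with $H^*$ shows that after $r$ rounds every open edge has roughly $r/\Delta^*$ half-built routes. The second matching closes open edges. Comparing it with the whole graph shows that it closes roughly a fraction $r/(\Delta\Delta^*)$ of them. So no open edge survives once $r^2$ is a large enough multiple of $\Delta\Delta^*\log n$.

**ALGORITHM 4.1.** *Input:* A graph $G=(V,E)$.

1. Set $H\leftarrow\emptyset$.
2. While some edge is open, perform a *round* consisting of two steps.
   - (a) Run Match on the open edges with $X_e=S(e)\setminus H$ and $w_e=2^{-t(e)}$. Add the matching to $H$.
   - (b) Run Match on the edges that are still open with $X_e=C(e)$ and $w_e=1$. Add the matching to $H$.
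3. Output $H$.

## 5. Analysis

By Fact 3.2(a) and Lemma 3.3, step 2(a) always hits some open edge, and so adds a new edge to $H$. There are therefore at most $|E|$ rounds. All weights and values have $O(n)$ bits, so the running time is polynomial. No edge is open at termination, so the output is a 2-spanner. It remains to bound its degree.

**LEMMA 5.1.** *After $r$ rounds, every open edge $e$ satisfies*
$$t(e)\ \ge\ \frac{r}{8\Delta^*}-2\ln n .$$

*Proof.* Let $\Phi=\sum_{e\text{ open}}2^{-t(e)}$. Initially $\Phi=|E|<n^2$, and adding edges to $H$ never increases $\Phi$.

Consider step 2(a). By Fact 3.2(a), Lemma 3.3 applies with $K=H^*$ and $s=1$. So the hit edges contribute at least $\Phi/(4\Delta^*)$ to $\Phi$. Each hit edge $e$ loses at least half of its contribution, since either $t(e)$ increases or $e$ becomes closed. Thus the step multiplies $\Phi$ by at most $1-1/(8\Delta^*)$.

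After $r$ rounds, every open edge $e$ therefore satisfies
$$\exp(-t(e))\le 2^{-t(e)}\le\Phi\le n^2\exp\left(-\frac{r}{8\Delta^*}\right).$$
Taking logarithms gives the claim. □

**THEOREM 5.2.** *Algorithm 4.1 outputs a 2-spanner of maximum degree at most $4q$, where $q=\lceil 12\sqrt{\Delta\Delta^*\ln n}\,\rceil$.*

*Proof.* We may assume that $q<\Delta$, since $\Delta(H)\le\Delta$ in any case. Then $q\Delta\ge q^2\ge144\Delta\Delta^*\ln n$, which gives $2\ln n\le q/(16\Delta^*)$. By Lemma 5.1 and Fact 3.2(b), from the end of round $q$ onward every open edge $e$ has
$$|C(e)|\ \ge\ t(e)\ \ge\ \frac{q}{16\Delta^*}.$$

In step 2(b) of each later round, apply Lemma 3.3 with $K=E$ and $s=q/(16\Delta^*)$. At least a fraction $q/(64\Delta\Delta^*)$ of the open edges are hit, and every hit edge becomes closed. After $q$ such rounds, the number of open edges is at most
$$n^2\exp\left(-\frac{q^2}{64\Delta\Delta^*}\right)\ \le\ n^{2-9/4}\ <\ 1 .$$
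Hence the algorithm stops within $2q$ rounds, and $H$ is a union of at most $4q$ matchings. □

**COROLLARY 5.3.** *Algorithm 4.1 is a deterministic polynomial-time $O(\Delta^{1/4}\sqrt{\log n})$ approximation algorithm for LD-2SP.*

*Proof.* By Lemma 3.1, $\sqrt{\Delta\Delta^*}=\Delta^*\sqrt{\Delta/\Delta^*}\le\Delta^{1/4}\Delta^*$. Now apply Theorem 5.2. □

## 6. An algorithm for sparse graphs

The proof of the main theorem is complete. We add that Lemma 3.3 also replaces the linear program in the algorithm of [KP98, Section 8.1] for sparse graphs. Following that paper, call a vertex *heavy* if its degree is at least $\sqrt{|E|}$, and *light* otherwise. Let $H_0$ consist of the edges whose endpoints are both heavy or both light.

**ALGORITHM 6.1.** Set $H\leftarrow H_0$. Repeat step 2(b) of Algorithm 4.1 until no edge is open, and output $H$.

**THEOREM 6.2.** *Algorithm 6.1 outputs, in polynomial time, a 2-spanner of maximum degree at most $2\sqrt{|E|}+\lceil8\Delta^*\ln n\rceil$.*

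*Proof.* Light vertices have degree below $\sqrt{|E|}$, and there are at most $2\sqrt{|E|}$ heavy vertices. Hence $\Delta(H_0)\le2\sqrt{|E|}$.

An open edge $e$ joins a heavy vertex to a light one, so each route for $e$ has exactly one edge outside $H_0$. This edge belongs to $C(e)$. In particular, $H^*$ contains an edge of $C(e)$. By Lemma 3.3 with $K=H^*$ and $s=1$, each step closes at least a fraction $1/(4\Delta^*)$ of the open edges. Since $|E|<n^2$, none remains after $\lceil8\Delta^*\ln n\rceil$ steps. Each step adds one matching. □

## REFERENCES

[Avi83] D. Avis, *A survey of heuristics for the weighted matching problem*, Networks, 13 (1983), pp. 475–493.

[CD16] E. Chlamtáč and M. Dinitz, *Lowest-degree $k$-spanner: Approximation and hardness*, Theory Comput., 12(15) (2016), pp. 1–29.

[CDK12] E. Chlamtáč, M. Dinitz, and R. Krauthgamer, *Everywhere-sparse spanners via dense subgraphs*, in Proc. 53rd IEEE Symposium on Foundations of Computer Science, 2012; arXiv:1205.0144.

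[ES73] P. Erdős and J. L. Selfridge, *On a combinatorial game*, J. Combin. Theory Ser. A, 14 (1973), pp. 298–301.

[FR90] M. Fürer and B. Raghavachari, *An NC approximation algorithm for the minimum degree spanning tree problem*, in Proc. 28th Allerton Conference on Communication, Control, and Computing, 1990, pp. 274–281.

[Joh74] D. S. Johnson, *Approximation algorithms for combinatorial problems*, J. Comput. System Sci., 9 (1974), pp. 256–278.

[KP94] G. Kortsarz and D. Peleg, *Generating sparse 2-spanners*, J. Algorithms, 17 (1994), pp. 222–236.

[KP98] G. Kortsarz and D. Peleg, *Generating low-degree 2-spanners*, SIAM J. Comput., 27 (1998), pp. 1438–1456.

[Lov75] L. Lovász, *On the ratio of optimal integral and fractional covers*, Discrete Math., 13 (1975), pp. 383–390.

[PS89] D. Peleg and A. Schäffer, *Graph spanners*, J. Graph Theory, 13 (1989), pp. 99–116.

[PU89] D. Peleg and J. D. Ullman, *An optimal synchronizer for the hypercube*, SIAM J. Comput., 18 (1989), pp. 740–747.

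[You95] N. E. Young, *Randomized rounding without solving the linear program*, in Proc. 6th ACM-SIAM Symposium on Discrete Algorithms, 1995, pp. 170–178; arXiv:cs/0205036.
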